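# The Oracle Threshold of Semiparametric Expectile Regression for Ultra-high-dimensional Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially linear additive expectile regression with the SCAD or MCP penalty is a tool for high-dimensional heterogeneous data. When the errors have finitely many moments, its oracle property has been established for polynomially many covariates. We determine the tuning level and signal strength that this property requires, for every moment order $\nu>1$. With bounded covariates, the dimension $p$ may grow exponentially, even when the variance is infinite. What the moments restrict is the dimension $m$ of the true model. For errors with a bounded density, the threshold changes form at two, three and four moments, and from four moments on it is $\sqrt{\log p/n}+m/n$, apart from the spline approximation error. At every expectile level other than $1/2$, lower bounds match the threshold up to a factor $n^{o(1)}$ in all regimes. With finite variance and a restricted eigenvalue condition, the oracle estimator is also the unique global minimizer.

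## 1. Introduction

High-dimensional data in genomics and finance are often heterogeneous: covariates affect the spread of the response as well as its centre, and some of them act nonlinearly. Sherwood and Wang (2016) treated both features by penalized partially linear additive quantile regression. Expectile regression (Newey and Powell, 1987) serves the same purpose with the differentiable loss
$$\phi_\alpha(t)=|\alpha-\mathbb I(t<0)|\,t^2,\qquad 0<\alpha<1.$$

This loss is quadratic, so the tails of the errors matter. Gu and Zou (2016) proved a strong oracle property in the linear model with sub-Gaussian errors. Under finite moments, Kim, Choi and Oh (2008) and Zhao, Chen and Zhang (2018) obtained oracle properties in polynomial dimension, for least squares and linear expectile regression respectively.

The closest work is Zhao, Yan and Zhang (2019a), hereafter ZYZ. Suppose that the errors have $2k\ge2$ moments, that there are $q=O(n^c)$ active covariates with $c<1/2$, and that the splines have $k_n$ knots. Their Theorem 3.2 states that, under a beta-min condition, the oracle estimator is a local minimizer of the penalized loss if
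$$q+k_n=o(n\lambda^2),\qquad p=o\{(n\lambda^2)^k\}.\tag{1.1}$$
They conclude that finite moments confine $p$ to a power of $n$.

Later work reaches exponential dimension by replacing the expectile loss with a Huber-type loss (Zhao, Yan and Zhang, 2019b; Man, Tan, Wang and Zhou, 2024). The second of these papers obtains the oracle rate of convergence for signals of order $\sqrt{\log p/n}$. For the least squares Lasso with bounded covariates, Lounici (2008) had already shown that finite variance is compatible with exponential dimension.

In this article we keep the estimator of ZYZ and replace (1.1) by a condition that is sharp in its exponent. Let $m$ be the number of parameters in the oracle model, and put $h=m/n$ and $\ell=\log(2p)/n$. For errors with a bounded density and $\alpha\ne1/2$, the threshold for the tuning parameter and the signal is as follows, apart from the spline approximation error.

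| Moments | Threshold |
|---|---|
| $1<\nu\le2$ | $\ell^{1-1/\nu}+h^{1/2}n^{1/\nu-1/2}$ |
| $2<\nu<3$ | $\ell^{1/2}+h^{1/2}\ell^{1/2-1/\nu}+h^{(\nu-1)/2}$ |
| $3\le\nu<4$ | $\ell^{1/2}+h^{1/2}\ell^{1/2-1/\nu}+h$ |
| $\nu\ge4$ | $\ell^{1/2}+h$ |

Two arguments produce the middle rows. The first is a maximal inequality for heavy-tailed vectors. Bounds that use only an envelope carry the factor $(\log p)^{1-1/\nu}$, up to logarithmic corrections (Basu and Kuchibhotla, 2025; Chang, 2026). Using the covariance operator and Euclidean norms, we obtain $(\log p)^{1/2-1/\nu}$. The second is a design built on a tree. In it, the asymmetry of the loss collects the effects of many unrelated outliers into one coefficient, which shows that the term $h^{(\nu-1)/2}$ cannot be removed.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. All proofs are in the Appendix.

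## 2. Methodology

### 2.1. Partially linear additive expectile regression

We observe
$$y_i=x_i'\beta^*+g_0(z_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$, $z_i\in[0,1]^d$, $d$ is fixed and $g_0$ is additive. The conditional $\alpha$-expectile of $\epsilon_i$ is zero, and its law may otherwise depend on $i$ and on the covariates. Let $A=\{j:\beta_j^*\ne0\}$ and $q=|A|$. The design matrix is $X$, with columns $X_j$ and active submatrix $X_A$.

Let $\Pi(z)\in\mathbb R^{D_n}$ be a basis of the additive splines with $k_n$ quasi-uniform knots, constants included, so that $D_n\asymp k_n$. Write $\Pi$ for the matrix with rows $\Pi(z_i)'$, and $H_0$ for the projection onto its column space. Coefficients $\xi$ that give the same vector $\Pi\xi$ are identified.

### 2.2. The penalized estimator

The estimator minimizes
$$\mathcal L(\beta,\xi)=\mathcal L_n(\beta,\xi)+\sum_{j=1}^pP_\lambda(|\beta_j|),\qquad 
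\mathcal L_n(\beta,\xi)=\frac1n\sum_{i=1}^n\phi_\alpha\{y_i-x_i'\beta-\Pi(z_i)'\xi\}.$$
Here $P_\lambda(0)=0$, and the derivative for $t>0$ is one of the following, with $a$ fixed.

- **SCAD** (Fan and Li, 2001): $P_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, where $a>2$.
- **MCP** (Zhang, 2010): $P_\lambda'(t)=(\lambda-t/a)_+$, where $a>0$.

In both cases $P_\lambda'(0+)=\lambda$, the derivative is positive on $(0,a\lambda)$ and zero afterwards, and
$$c\min(\lambda t,\lambda^2)\le P_\lambda(t)\le C\lambda^2.\tag{2.1}$$

## 3. Asymptotic theory

### 3.1. Oracle study

The oracle estimator $(\hat\beta^*,\hat\xi^*)$ minimizes $\mathcal L_n$ subject to $\beta_{A^c}=0$. Its scores are $s_j=\partial\mathcal L_n(\hat\beta^*,\hat\xi^*)/\partial\beta_j$. Put
$$\psi(t)=\phi_\alpha'(t)=t+\kappa|t|,\quad \kappa=2\alpha-1,\qquad m=q+D_n,\quad h=\frac mn,\quad \ell=\frac{\log(2p)}n.$$

**Condition 3.1.** Given the covariates, the errors are independent. For constants $\nu>1$, $\gamma\in[0,1]$ and $C_0\ge1$, their conditional laws satisfy
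$$E\psi(\epsilon_i)=0,\qquad E|\epsilon_i|^\nu\le C_0,\qquad P(|\epsilon_i|\le t)\le C_0t^\gamma\quad(t>0).$$

**Condition 3.2.** We have $|x_{ij}|\le M_1$ for a constant $M_1$, and the following are $O_p(1)$:
$$\lambda_{\max}(n^{-1}X_A'X_A),\qquad 1/\lambda_{\min}\{n^{-1}X_A'(I-H_0)X_A\},\qquad (n/D_n)\max_i(H_0)_{ii}.$$

**Condition 3.3.** We have $h\le1$ and $\ell\le1$, and $\sup_z|g_0(z)-\Pi(z)'\xi_0|\le\rho_n$ for some $\xi_0$.

The last part of Condition 3.1 is empty when $\gamma=0$. It holds with $\gamma=1$ when the densities are bounded.

Condition 3.2 collects the design properties used by ZYZ; see their Condition 3.2 and Lemmas 6.2 and 6.3. Their lower eigenvalue bound is printed for $\lambda_{\max}$, but their proof inverts the matrix, so we read it as a bound on $\lambda_{\min}$.

If the components of $g_0$ have Hölder smoothness $r$ and the spline order is at least $r$, then $\rho_n=O(k_n^{-r})$ (Stone, 1985). We do not prescribe $k_n$.

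Define the threshold
$$\Lambda_n=\begin{cases}\ell^{1-1/\nu}+h^{1/2}n^{1/\nu-1/2},&1<\nu\le2,\\[2pt] \ell^{1/2}+h^{1/2}\ell^{1/2-1/\nu}+h^{\min(1+\gamma,\,\nu-1)/2},&\nu>2.\end{cases}\tag{3.1}$$

**Theorem 3.1.** Under Conditions 3.1–3.3,
$$\|\hat\beta_A^*-\beta_A^*\|_\infty+\max_{j\le p}|s_j|=O_p(\Lambda_n+\rho_n).$$

### 3.2. The oracle property

**Condition 3.4 (Beta-min condition).** $\min_{j\in A}|\beta_j^*|\ge(a+1)\lambda$.

**Theorem 3.2.** Suppose that Conditions 3.1–3.4 hold and $\Lambda_n+\rho_n=o(\lambda)$. With probability tending to one, $(\hat\beta^*,\hat\xi^*)$ is a strict local minimizer of $\mathcal L$.

The case $\nu=2$, $\gamma=0$ already contains Theorem 3.2 of ZYZ. Their choice of $k_n$ gives $\rho_n^2=O(k_n/n)$. Our requirement then follows from $q+k_n+\log p=o(n\lambda^2)$, which (1.1) implies.

Theorem 3.2 also shows what the moments restrict. If $\rho_n\to0$ and the signals are bounded away from zero, a suitable $\lambda$ exists whenever
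$$\log p=o(n),\qquad m=o\big(n^{\min(1,\,2-2/\nu)}\big).$$
For $\gamma=1$ and $\nu\ge2$, the threshold has the Gaussian order $\sqrt{\log p/n}$ exactly when $m=O(n\ell^{2/\min(\nu,4)})$.

For example, take $t_5$ errors, shifted to have expectile zero. Condition (1.1) with $\lambda\to0$ needs $p=o(n^{5/2})$ and $\lambda\gg\sqrt{(q+k_n)/n}$. If $q\le\sqrt n$, $r\ge1$ and $k_n\asymp\sqrt n$, Theorem 3.2 needs only $\lambda\gg\sqrt{\log p/n}$.

To pass from a local to the global minimum, we use a restricted eigenvalue condition of the form in Loh and Wainwright (2015). The argument is in the spirit of Zhang and Zhang (2012).

**Condition 3.5.** There are constants $C_1,C_2>0$ such that, with probability tending to one,
$$n^{-1}\|(I-H_0)X\Delta\|^2\ge C_1\|\Delta\|^2-C_2\ell\|\Delta\|_1^2\quad\text{for all }\Delta\in\mathbb R^p.$$

**Theorem 3.3.** In addition to the assumptions of Theorem 3.2, suppose that Condition 3.5 holds, $\nu\ge2$, $q\ell\to0$ and $\lambda=o(\min_{j\in A}|\beta_j^*|)$. With probability tending to one, $(\hat\beta^*,\hat\xi^*)$ is the unique global minimizer of $\mathcal L$.

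### 3.3. Sharpness of the threshold

**Theorem 3.4.** Fix $\alpha\ne1/2$, $\nu>1$, $\gamma\in[0,1]$, $b_1\in(0,1)$ and $b_2\in[0,1)$. There are models with i.i.d. observations and centred covariates that satisfy Conditions 3.1–3.3 with
$$q=n^{b_1+o(1)},\qquad \log p=n^{b_2+o(1)},\qquad D_n=O(1),\qquad\rho_n=0,$$
and numbers $\underline\lambda_n=n^{o(1)}\Lambda_n$, for which the following hold with probability tending to one.

1. Whatever the active coefficients are, the oracle estimator is not a local minimizer of $\mathcal L$ for any $\lambda\le\underline\lambda_n$.
2. If all active coefficients equal $a\underline\lambda_n/2$, it is not a local minimizer for any $\lambda>0$.

Thus neither the tuning condition nor the signal strength in Theorem 3.2 can be lowered by a power of $n$. This is a worst-case statement over designs and error laws. It leaves factors $n^{o(1)}$ undetermined and does not address $\rho_n$.

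## 4. Appendix

### 4.1. Notation and standard tools

Constants $c,C>0$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $L=\log(2p)$, $c_1=\min(\alpha,1-\alpha)$ and $c_2=1-c_1$. All difference quotients of $\psi$ lie in $[2c_1,2c_2]$. Scalar functions act on vectors coordinatewise, and $\eta=\psi(\epsilon)$. A *sign* is uniform on $\{-1,1\}$, and the $\sigma_i$ are independent signs.

Let $V$ be the column space of $(X_A,\Pi)$ and $H$ the projection onto it. Put
$$\mathcal F(y)=\arg\min_{f\in V}\sum_i\phi_\alpha(y_i-f_i),\qquad \delta=\mathcal F(\epsilon).$$

Besides the inequalities of Bernstein, Hoeffding and Paley–Zygmund, we use the following facts.

**(T1)** For fixed vectors $a_j$, $E\max_{j\le p}|\sum_i\sigma_ia_{ij}|\le\sqrt{2L}\max_j\|a_j\|$. A weighted sum $Y$ of independent signs with variance $v^2$ has $EY^4\le3v^4$. Hence $E|Y|\ge v/\sqrt3$ and $P(Y\ge v/2)\ge3/32$.

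**(T2)** Let $\varphi_i$ be independent random 1-Lipschitz functions with $\varphi_i(0)=0$. For bounded $\mathcal T\subset\mathbb R^n$ and convex increasing $\Psi\ge0$, symmetrization and contraction give
$$E\Psi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\{\varphi_i(t_i)-E\varphi_i(t_i)\}\Big|\Big)\le E\Psi\Big(4\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|\Big)$$
(Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(T3)** For independent centred $Y_i$ and $2\le k\le4$, $E|\sum Y_i|^k\le C\{(\sum EY_i^2)^{k/2}+\sum E|Y_i|^k\}$ (Rosenthal, 1970).

**(T4)** Let $Z_i\in\mathbb R^m$ be i.i.d., with $\|Z_i\|^2\le Cm$ and the eigenvalues of $EZ_iZ_i'$ in $[c,C]$. Then the eigenvalues of $n^{-1}\sum Z_iZ_i'$ lie in $[c/2,2C]$ with probability at least $1-2me^{-c'n/m}$ (Tropp, 2012, Theorem 1.1).

**(T5)** For i.i.d. real $Y_1,\dots,Y_N$,
$$P\Big(\sup_{t\ne0}\frac1{|t|}\Big|\sum_i\big\{|Y_i-t|-|Y_i|-E(|Y_i-t|-|Y_i|)\big\}\Big|>2x\sqrt N\Big)\le2e^{-2x^2}.$$
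This follows from $|y-t|-|y|=\int_0^t\{2\mathbb I(y\le u)-1\}\,du$ and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).

### 4.2. Lemmas and proofs of Theorems 3.1–3.3

The conclusions are statements in probability. We may therefore condition on a design for which the three quantities in Condition 3.2 are bounded by constants.

**Lemma 4.1 (Stability).** For $y,y'\in\mathbb R^n$ and $f\in V$:

1. $\|\mathcal F(y)-f\|\le(2c_1)^{-1}\|H\psi(y-f)\|$.
2. $\|\mathcal F(y)-\mathcal F(y')\|\le(c_2/c_1)\|y-y'\|$.
3. $E\|\delta\|\le Cn^{1/\bar\nu}h^{1/2}$, where $\bar\nu=\min(\nu,2)$.
4. $\max_iH_{ii}\le Ch$.

Parts 1–3 also hold when $V$ is replaced by a subspace.

**Proof.** Since $H\psi(y-\mathcal F(y))=0$, monotonicity of $\psi$ gives
$$2c_1\|\mathcal F(y)-f\|^2\le\langle H\psi(y-f),\mathcal F(y)-f\rangle.$$
This is part 1, and the choice $f=\mathcal F(y')$ gives part 2.

For part 3, take $f=0$. Symmetrization, Jensen's inequality and $\sum H_{ii}\le m$ give
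$$E\|H\eta\|\le2E\Big(\sum_iH_{ii}\eta_i^2\Big)^{1/2}\le2\Big(\sum_iH_{ii}^{\bar\nu/2}E|\eta_i|^{\bar\nu}\Big)^{1/\bar\nu}\le Cn^{1/\bar\nu}h^{1/2}.$$

For part 4, let $f=X_A\beta+\Pi\xi$ have norm one. Condition 3.2 gives $\|\beta\|\le Cn^{-1/2}$ and then $\|\Pi\xi\|\le C$. Hence $|f_i|\le M_1\sqrt q\,\|\beta\|+C\sqrt{D_n/n}\le C\sqrt h$. The supremum of $f_i^2$ over such $f$ is $H_{ii}$. ∎

**Lemma 4.2 (Maximal inequality).** Let $Y_i$ be independent centred random vectors with $\sum EY_iY_i'\preceq I$. Let $2\le\nu\le4$ and $\Sigma_\nu=\sum E\|Y_i\|^\nu$. For vectors $v_1,\dots,v_p$ of norm at most one,
$$E\max_j\Big|v_j'\sum_iY_i\Big|\le8\big(L^{1/2}+L^{1/2-1/\nu}\Sigma_\nu^{1/\nu}\big).$$

**Proof.** At the cost of a factor 2, replace $Y_i$ by $\sigma_iY_i$. Put $t=(\Sigma_\nu/L)^{1/\nu}$, $\bar Y_i=Y_i\mathbb I(\|Y_i\|\le t)$ and $G=\sum\bar Y_i\bar Y_i'$. Then $EG\preceq I$ and
$$E\Big\|\sum_i\sigma_i(Y_i-\bar Y_i)\Big\|^2\le t^{2-\nu}\Sigma_\nu=t^2L,\qquad E\|G-EG\|_F^2\le t^{4-\nu}\Sigma_\nu=t^4L.$$

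Let $P_G$ project onto the eigenvectors of $G$ with eigenvalue above $2+t^2$. Such a unit eigenvector $e$, with eigenvalue $\mu$, satisfies
$$e'(G-EG)e\ge\mu-1\ge\max(\mu/2,t^2).$$
Thus $\mu\le2t^{-2}\{e'(G-EG)e\}^2$. Summing over these eigenvectors gives
$$E\Big\|P_G\sum_i\sigma_i\bar Y_i\Big\|^2=E\operatorname{tr}(P_GG)\le2t^{-2}E\|G-EG\|_F^2\le2t^2L.$$

Given the $Y_i$, each $v_j'(I-P_G)\sum\sigma_i\bar Y_i$ is a weighted sum of signs with variance at most $2+t^2$. By (T1), the expected maximum of their absolute values is at most $\{2L(2+t^2)\}^{1/2}$. Adding the three contributions proves the lemma. ∎

We next linearize $\delta$. Put $w_i=1+\kappa E\operatorname{sgn}(\epsilon_i)\in[2c_1,2c_2]$ and $W=\operatorname{diag}(w_i)$. Let the columns of $\Theta$ be an orthonormal basis of $V$, and define
$$Q=\Theta(\Theta'W\Theta)^{-1}\Theta',\qquad\tilde\delta=Q\eta.$$
Then $HWQ=H$, $0\preceq Q\preceq CH$ and $Q^2\preceq CH$. Lemma 4.1(4) gives
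$$|Q_{ik}|\le Ch,\qquad\sum_kQ_{ik}^2\le Ch.\tag{4.1}$$

Define the 2-Lipschitz functions
$$B_i(t)=\kappa E\{|\epsilon_i-t|-|\epsilon_i|+t\operatorname{sgn}(\epsilon_i)\},$$
$$\zeta_i(t)=\kappa\{|\epsilon_i-t|-|\epsilon_i|-E(|\epsilon_i-t|-|\epsilon_i|)\}.$$
The integrand of $B_i$ lies in $[0,2|t|]$ and vanishes if $|\epsilon_i|>|t|$. Hence $|B_i(t)|\le C|t|^{1+\gamma}$. With $B(f)=(B_i(f_i))_i$ and $\zeta(f)=(\zeta_i(f_i))_i$, we have the identity
$$\psi(\epsilon-\tilde\delta)=\eta-W\tilde\delta+B(\tilde\delta)+\zeta(\tilde\delta).\tag{4.2}$$

The next proof uses a leave-one-out device, familiar in M-estimation from El Karoui et al. (2013).

**Lemma 4.3 (Linearization).** If $2\le\nu\le4$, then
$$E\|B(\tilde\delta)\|^2+E\|\delta-\tilde\delta\|^2\le Cn(h^{1+\gamma}+h^{\nu-1}).$$

**Proof.** Let $\eta_k^{(1)}$ be the centred version of $\eta_k\mathbb I(|\eta_k|\le1/h)$, and let $\eta^{(2)}=\eta-\eta^{(1)}$. Then
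$$E|\eta_k^{(2)}|^2\le Ch^{\nu-2},\qquad E|\eta_k^{(1)}|^{2+2\gamma}\le C(1+h^{\nu-2-2\gamma}).$$
By (4.1) and (T3),
$$E(Q\eta^{(2)})_i^2\le Ch^{\nu-1},\qquad E|(Q\eta^{(1)})_i|^{2+2\gamma}\le C\{h^{1+\gamma}+h^{1+2\gamma}(1+h^{\nu-2-2\gamma})\}.$$
The bound for $B(\tilde\delta)$ follows from $|B_i(x+y)|\le C(|x|^{1+\gamma}+|y|)$.

Since $H(\eta-W\tilde\delta)=0$, Lemma 4.1(1) and (4.2) give
$$\|\delta-\tilde\delta\|\le C\{\|B(\tilde\delta)\|+\|H\zeta(\tilde\delta)\|\}.$$
It remains to prove $E\|H\zeta(\tilde\delta)\|^2\le Cnh^2$.

Put $t_i=\tilde\delta_i-Q_{ii}\eta_i$ and $\zeta_i^\circ=\zeta_i(t_i)$. By (4.1),
$$E\|\zeta(\tilde\delta)-\zeta^\circ\|^2\le Cnh^2,\qquad E(\zeta_i^\circ)^2\le Ch.$$
For $k\ne i$, put $\zeta_i^{k}=\zeta_i(t_i-Q_{ik}\eta_k)$. Both $\zeta_i^\circ$ and $\zeta_i^k$ have mean zero given all errors other than $\epsilon_i$, and $\zeta_i^k$ does not depend on $\epsilon_k$. Therefore $E\zeta_i^k\zeta_k^\circ=E\zeta_i^\circ\zeta_k^i=E\zeta_i^k\zeta_k^i=0$, and
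$$|E\zeta_i^\circ\zeta_k^\circ|=|E(\zeta_i^\circ-\zeta_i^k)(\zeta_k^\circ-\zeta_k^i)|\le CQ_{ik}^2.$$
The covariance matrix of $\zeta^\circ$ thus has absolute row sums, and hence operator norm, at most $Ch$. So $E\|H\zeta^\circ\|^2\le Ch\operatorname{tr}H\le Cnh^2$. ∎

**Lemma 4.4.** If $\nu\ge2$, then $n^{-1}\max_j|X_j'\zeta(\tilde\delta)|=O_p(h+\ell^{1/2})$.

**Proof.** For $t>0$, let $T_j=\sup\{|X_j'\zeta(f)|/M_1:f\in V,\ \|f\|\le t\}$. Let $g$ be a standard Gaussian vector. By (T2),
$$Ee^{T_j^2/(64t^2)}\le Ee^{\|H\sigma\|^2/4}=Ee^{g'H\sigma/\sqrt2}\le Ee^{\|Hg\|^2/4}\le2^{m/2}.$$
Jensen's inequality gives $E\max_jT_j^2\le64t^2(L+m)$. Since $\|\tilde\delta\|=O_p(\sqrt m)$, we may take $t$ to be a large multiple of $\sqrt m$. The quantity in the lemma is then $O_p(\sqrt{h(h+\ell)})$. ∎

**Proof of Theorem 3.1.** Write $y=f_0+u+\epsilon$, where $f_0=X_A\beta_A^*+\Pi\xi_0\in V$ and $\|u\|\le\sqrt n\rho_n$. The oracle fit is $f_0+\mathcal F(\epsilon+u)$.

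Put $\tilde X=(I-H_0)X_A$, and let $v_j$, $j\in A$, be the columns of $\sqrt n\,\tilde X(\tilde X'\tilde X)^{-1}$. Then $\|v_j\|\le C$ and
$$\hat\beta_j^*-\beta_j^*=n^{-1/2}v_j'\mathcal F(\epsilon+u),\qquad s_j=-n^{-1}X_j'\psi\{\epsilon+u-\mathcal F(\epsilon+u)\}.$$
By Lemma 4.1(2), setting $u=0$ changes these quantities by $O(\rho_n)$, uniformly in $j$. We therefore take $u=0$.

Symmetrize, truncate $\eta_i$ at $T=\ell^{-1/\bar\nu}$ and apply (T1). This gives
$$n^{-1}E\max_j|X_j'\eta|\le C\{T^{1-\bar\nu}+(\ell T^{2-\bar\nu})^{1/2}\}\le C\ell^{1-1/\bar\nu}.\tag{4.3}$$

If $\nu\le2$, the theorem follows from (4.3) and Lemma 4.1(3). Indeed, both $n^{-1/2}|v_j'\delta|$ and $n^{-1}|X_j'\{\psi(\epsilon-\delta)-\eta\}|$ are at most $Cn^{-1/2}\|\delta\|$.

Let $2<\nu\le4$. By Lemma 4.3, replacing $\delta$ by $\tilde\delta$ and deleting $B(\tilde\delta)$ from (4.2) costs $O_p(h^{\min(1+\gamma,\nu-1)/2})$. The terms $\eta$ and $\zeta(\tilde\delta)$ are bounded by (4.3) and Lemma 4.4.

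What remains is $n^{-1/2}|v'\tilde\delta|$, with $v$ ranging over the $v_j$ and the $n^{-1/2}WX_j$. These vectors have bounded norm. Apply Lemma 4.2 to a constant multiple of $Y_i=Q_{\cdot i}\eta_i$, for which $\Sigma_\nu\le Cnh^{\nu/2}$. The maximum is $O_p(\ell^{1/2}+h^{1/2}\ell^{1/2-1/\nu})$.

For $\nu>4$, use the case $\nu=4$ and $h^{1/2}\ell^{1/4}\le h+\ell^{1/2}$. ∎

**Proof of Theorem 3.2.** By Theorem 3.1, with probability tending to one, $\max_j|s_j|\le\lambda/2$ and $\min_{j\in A}|\hat\beta_j^*|>a\lambda$. The derivatives of $\mathcal L_n$ in $\beta_A$ and $\xi$ vanish at the oracle estimator. With $\Delta=\beta-\hat\beta^*$, strong convexity of $\phi_\alpha$ gives
$$\mathcal L_n(\beta,\xi)-\mathcal L_n(\hat\beta^*,\hat\xi^*)\ge\frac{c_1}n\|X\Delta+\Pi(\xi-\hat\xi^*)\|^2-\max_j|s_j|\,\|\Delta_{A^c}\|_1.\tag{4.4}$$
For small $\Delta$, the active penalties do not change and the inactive ones add at least $\frac34\lambda\|\Delta_{A^c}\|_1$. So $\mathcal L$ increases unless $\Delta_{A^c}=0$ and the fitted values are unchanged. In that case Condition 3.2 forces $\Delta_A=0$. ∎

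**Proof of Theorem 3.3.** Consider any $(\beta,\xi)$ with $\mathcal L(\beta,\xi)\le\mathcal L(\hat\beta^*,\hat\xi^*)$. All $o_p(1)$ terms below are uniform over such points. Put $\Delta=\beta-\hat\beta^*$ and $\mathcal P=\sum_{j\notin A}P_\lambda(|\Delta_j|)$. Then
$$\mathcal P\le\mathcal L_n(\beta^*,\xi_0)+Cq\lambda^2=O_p(1+\rho_n^2+q\lambda^2),$$
so $\ell\mathcal P/\lambda^2=o_p(1)$.

Let $\mathcal I=A\cup\{j:|\Delta_j|>\lambda\}$. By (2.1), $|\mathcal I|\le q+C\mathcal P/\lambda^2$ and $\|\Delta_{\mathcal I^c}\|_1\le C\mathcal P/\lambda$. Hence
$$\ell\|\Delta\|_1^2\le2\ell|\mathcal I|\,\|\Delta\|^2+C\ell\mathcal P^2/\lambda^2=o_p(1)(\|\Delta\|^2+\mathcal P).$$

Since $\lambda t\le CP_\lambda(t)+t^2$ and $\max_j|s_j|=o_p(\lambda)$, the last term of (4.4) is also $o_p(1)(\|\Delta\|^2+\mathcal P)$. An active penalty can decrease only if $|\Delta_j|\ge|\hat\beta_j^*|-a\lambda$, and then by at most $C\lambda^2=o_p(1)\Delta_j^2$.

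Combining these bounds with (4.4) and Condition 3.5,
$$0\ge\{c_1C_1-o_p(1)\}\|\Delta\|^2+\{1-o_p(1)\}\mathcal P.$$
Thus $\Delta=0$ with probability tending to one, and (4.4) then gives $\Pi\xi=\Pi\hat\xi^*$. ∎

### 4.3. Lemmas and proof of Theorem 3.4

We use four models, which share the following features.

**Covariates.** Take $p=\lceil\exp(n^{b_2}\log^2n)\rceil$, $d=1$ and $g_0=0$. Let $z$ be uniform on $[0,1]$ and independent of $(x_A,\epsilon)$. The spline space is fixed, and $\Pi(z)$ is an orthonormal basis of it whose first element is 1. Inactive covariates that are not specified are independent signs. Centring an inactive covariate does not change its score, because $V$ contains the constants. Except in Lemma 4.8, $q=\lfloor n^{b_1}\rfloor$.

We write $e_g$ for coordinate vectors. The matrix $O$ is a $q\times q$ orthogonal matrix with entries bounded by $\sqrt{2/q}$, such as the discrete cosine matrix.

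In every model $x_A$ is bounded and centred, and its covariance has eigenvalues in $[1/2,2]$. Put $Z=(X_A,\Pi)$. By (T4), with probability tending to one,
$$cI\preceq n^{-1}Z'Z\preceq CI,\qquad\text{and so}\qquad\|Hv\|\le Cn^{-1/2}\|Z'v\|\ \text{ for all }v.\tag{4.5}$$
This verifies Condition 3.2. Below we work on events of probability tending to one without always saying so.

**Errors.** Let $S$ equal $1$ with probability $1-\alpha$ and $-1$ otherwise. Then $E\psi(SY)=0$ for any integrable $Y\ge0$ independent of $S$. Let $U$ be uniform on $[0,1]$. For $1\le N\le n$, let $J$ be Bernoulli$(N/n)$ and put $T=(n/N)^{1/\nu}$. The variables $S,U,J$ are independent of each other and of the covariates. For an event $\mathcal B$ determined by the covariates, the error
$$\epsilon=S(U+TJ\,\mathbb I_{\mathcal B})\tag{4.6}$$
satisfies Condition 3.1 for every $\gamma$. We put $\epsilon^0=SU$ and call an observation an *outlier* if $\epsilon\ne\epsilon^0$.

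**Removing the splines.** Let $\delta^1$ be the fit of $\epsilon$ on the span of $1$ and $X_A$. Suppose that $\nu>2$. The vector $\psi(\epsilon-\delta^1)$ is orthogonal to $1$ and $X_A$, is independent of the $z_i$, and has norm $O_p(\sqrt n)$. Taking variances over the $z_i$ gives $\|Z'\psi(\epsilon-\delta^1)\|=O_p(\sqrt n)$. Lemma 4.1(1) and (4.5) then give
$$\|\delta-\delta^1\|=O_p(1).\tag{4.7}$$
Scores computed from $\delta^1$ thus differ from the $s_j$ by $O_p(n^{-1/2})$.

**The four terms.** Put $\Lambda^{(1)}=\ell^{1-1/\bar\nu}$, and let $\Lambda^{(3)}$ be the second term of (3.1). For $\nu>2$ only, put $\Lambda^{(2)}=h^{(1+\gamma)/2}$ and $\Lambda^{(4)}=h^{(\nu-1)/2}$. Each term is a power of $n$ up to a factor $n^{o(1)}$. We say that $\Lambda^{(k)}$ *leads* if $k$ is the first index with the largest exponent. A leading term exceeds all earlier terms by a power of $n$.

The first lemma uses a standard blocking argument for sums of signs; compare Montgomery-Smith (1990).

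**Lemma 4.5.** There is a model in which $\max_{j\notin A}|s_j|\ge c\Lambda^{(1)}$ with probability tending to one.

**Proof.** Let all linear covariates be independent signs. Use (4.6) with $\mathbb I_{\mathcal B}=1$, taking $N=L$ if $\nu\le2$ and $N=n$ otherwise. Lemma 4.1(1) gives
$$E\|\delta\|^2\le CmE\epsilon^2\le ChT^2N=o(T^2N).$$
So at least $N/2$ entries of $\psi(\epsilon-\delta)$ have absolute value at least $c_1T$. This vector is independent of the inactive columns.

From those entries form $k=\lfloor L/10\rfloor$ disjoint blocks of size at least $N/(4k)$. Apply (T1) to each block and symmetry to the other entries. For each inactive $j$, we get $X_j'\psi(\epsilon-\delta)\ge cT\sqrt{NL}$ with conditional probability at least $\frac12(3/32)^k\ge\frac12e^{-L/4}$.

There are at least $e^L/4$ independent inactive columns, so one of them satisfies this inequality. Finally, $T\sqrt{NL}/n=\Lambda^{(1)}$. ∎

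The second model shows an incidental parameter bias of the kind studied by Neyman and Scott (1948) and Mammen (1989).

**Lemma 4.6.** If $\Lambda^{(2)}$ leads, there is a model in which $\max_{j\notin A}|s_j|\ge c\Lambda^{(2)}$ with probability tending to one.

**Proof.** Let $G=0$ with probability $1/2$, and otherwise let $G$ be uniform on $\{1,\dots,q\}$. With an independent sign $\sigma$, put $x_A=\sigma\sqrt q\,Oe_G$, where $e_0=0$. One inactive covariate is $\mathbb I(G=0)-1/2$.

Let $\epsilon=SY$ be independent of the covariates, where $Y$ equals $1+U$ or $U^{1/\gamma}/K_0$ with probability $1/2$ each. The second value is read as zero if $\gamma=0$. Condition 3.1 holds for each fixed $K_0\ge1$. The constants $c,C$ below do not depend on $K_0$.

Let $\mu$ be the intercept of $\delta^1$. By (4.7), it suffices to bound from below the absolute value of
$$s=\frac1n\sum_{G_i=0}\psi(\epsilon_i-\mu)=-\frac1n\sum_{G_i\ge1}\psi(\epsilon_i-\delta_i^1).$$
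The first expression gives $|\mu|\le C|s|+O_p(n^{-1/2})$.

The fit of $\epsilon$ on $X_A$ alone has entries $\sigma_i\theta_{G_i}$, where $\theta_0=0$ and $\sum_{G_i=g}\sigma_i\psi(\epsilon_i-\sigma_i\theta_g)=0$ for $g\ge1$. By Lemma 4.1(2), it lies within $C\sqrt n|\mu|$ of $\delta^1$. Hence
$$|s^0|\le C|s|+O_p(n^{-1/2}),\qquad s^0=\frac1n\sum_{G_i\ge1}\psi(\epsilon_i-\sigma_i\theta_{G_i}).$$

Put $\chi(t)=E\psi(\epsilon-\sigma t)=\kappa E(|t|-|\epsilon|)_+$. This function has constant sign, and its absolute value increases with $|t|$. Also $|\chi(t)|\ge cK_0^\gamma|t|^{1+\gamma}$ for $|t|\le1/K_0$.

Condition on the $G_i$. The cell sizes $n_g$, $g\ge1$, all lie in $[n/(4q),n/q]$. Define
$$E_g=\sum_{G_i=g}\sigma_i\eta_i,\qquad \Xi_g=\sup_{t\ne0}\frac1{|t|}\Big|\sum_{G_i=g}\{\psi(\epsilon_i-\sigma_it)-\eta_i-\chi(t)\}\Big|.$$
Then $|\theta_g|\asymp|E_g|/n_g$, and the pairs $(E_g,\Xi_g)$ are independent. We have $EE_g^2\ge cn_g$. By (T3), and by (T5) applied to $\sigma_i\epsilon_i$, we also have $E(E_g^4+\Xi_g^4)\le Cn_g^2$.

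The Paley–Zygmund and Chebyshev inequalities show that at least $cq$ cells have $|\theta_g|\ge c\sqrt h$, and that $\sum_g\Xi_g|\theta_g|\le Cq$. Therefore
$$|s^0|\ge\frac1n\sum_gn_g|\chi(\theta_g)|-\frac1n\sum_g\Xi_g|\theta_g|-O_p(n^{-1/2})\ge cK_0^\gamma h^{(1+\gamma)/2}-Ch-O_p(n^{-1/2}).$$
Take $K_0=1$ if $\gamma<1$, and a large constant $K_0$ if $\gamma=1$. The term $O_p(n^{-1/2})$ is negligible because $\Lambda^{(2)}$ leads. ∎

**Lemma 4.7.** If $\Lambda^{(3)}$ leads, there is a model in which $\max_{j\notin A}|s_j|\ge n^{-o(1)}\Lambda^{(3)}$ with probability tending to one.

**Proof.** *The model.* Let $G$ be as in Lemma 4.6, and let $\sigma$ be a vector of $q$ independent signs. Put $x_A=\sigma_1\sqrt q\,Oe_G$ if $G\ge1$, and $x_A=\varepsilon\sigma$ if $G=0$. Here $\varepsilon\in(0,1)$ is a small constant, on which $c,C$ below do not depend.

Use (4.6) with $\mathcal B=\{G\ge1\}$. Take $N=\lfloor(\log n)/4\rfloor$ if $\nu\le2$, and $N=\lfloor L/(4\log n)\rfloor$ otherwise. Then $N\to\infty$ and $N=o(q)$. For $\nu>2$, the latter holds because $\Lambda^{(3)}/\Lambda^{(1)}\to\infty$ implies $h/\ell\to\infty$.

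Let $\tilde Z$ have rows $\tilde Z_i'=\mathbb I(G_i=0)(\sigma_i',\Pi(z_i)')$. For a unit vector $v$, the variable $\tilde Z_i'v$ has second moment $1/2$ and bounded fourth moment, so $c\le E|\tilde Z_i'v|\le1$. Symmetrization and contraction bound the expected uniform deviation of $\|\tilde Zv\|_1$ from its mean by $4\sqrt{nm}=o(n)$. Together with (T4), this gives
$$cn\|v\|\le\|\tilde Zv\|_1\le\sqrt n\|\tilde Zv\|\le Cn\|v\|\quad\text{for all }v.\tag{4.8}$$

Let $\mathcal N$ be an $\varepsilon$-net of the unit vectors $(O\theta,\xi)$ in which $\theta$ has at most $N$ nonzero entries. For large $n$ we can take
$$|\mathcal N|\le q^N(3/\varepsilon)^{N+D_n}\le n^{2N}\le p-q.$$
Include the centred versions of $\operatorname{sgn}(\tilde Z_i'v)$, $v\in\mathcal N$, as inactive covariates.

*The effect of the outliers.* Put $u=\epsilon-\epsilon^0$ and $\Delta=\mathcal F(\epsilon)-\mathcal F(\epsilon^0)$. There is a diagonal matrix $\Omega$ with entries $\Omega_i\in[2c_1,2c_2]$ such that
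$$\psi\{\epsilon-\mathcal F(\epsilon)\}-\psi\{\epsilon^0-\mathcal F(\epsilon^0)\}=\Omega(u-\Delta),\qquad H\Omega(u-\Delta)=0.\tag{4.9}$$
Define $f=X_AO\theta$, where
$$\theta_g=\frac{\sum_{G_i=g}\sigma_{i1}\Omega_iu_i}{\sqrt q\sum_{G_i=g}\Omega_i},\qquad g=1,\dots,q.$$

The number of outliers is Binomial$(n,N/(2n))$. The expected number of pairs of outliers in the same cell is at most $N^2/q=o(N)$. So there are at most $N$ outliers, and at least $N/4$ cells contain exactly one. The cells have size at most $n/q$. It follows that $\theta$ has at most $N$ nonzero entries and
$$\|\theta\|\ge cT\sqrt{qN}/n,\qquad\sum_{G_i\ge1}|u_i-f_i|\le CTN=o(n\|\theta\|).$$

By the choice of $\theta$, the rows with $G_i\ge1$ contribute nothing to $X_A'\Omega(u-f)$. By (4.8), the other rows contribute a vector of norm at most $C\varepsilon^2n\|\theta\|$. Also $\|\Pi'\Omega(u-f)\|\le C\|u-f\|_1\le C\varepsilon n\|\theta\|$.

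By (4.9), $2c_1\|\Delta-f\|^2\le\langle\Omega(u-f),\Delta-f\rangle$. Hence (4.5) gives $\|\Delta-f\|\le C\varepsilon\sqrt n\|\theta\|$. We may therefore write $\Delta=X_A(O\theta+b)+\Pi\xi$ with $\|b\|\le C\varepsilon\|\theta\|$.

*The score.* Put $t=\|(\varepsilon O\theta,\xi)\|\ge\varepsilon\|\theta\|$, and choose $v\in\mathcal N$ within $\varepsilon$ of $(\varepsilon O\theta,\xi)/t$. On the rows with $G_i=0$ we have $u_i=0$ and $\Delta_i=\tilde Z_i'(tv+\tilde b)$, where $\|\tilde b\|\le C\varepsilon t$. By (4.8),
$$\operatorname{sgn}(\tilde Zv)'\Omega(\Delta-u)\ge2c_1t\|\tilde Zv\|_1-2c_2\|\tilde Z\tilde b\|_1\ge(c-C\varepsilon)nt.$$
Fix $\varepsilon$ small. Theorem 3.1 with $\nu=4$ and $\gamma=1$ bounds all scores for the errors $\epsilon^0$ by $O_p(\ell^{1/2}+h)$. So (4.9) gives
$$\max_{j\notin A}|s_j|\ge c\varepsilon T\sqrt{qN}/n-O_p(\ell^{1/2}+h).$$
The first term has order $h^{1/2}(N/n)^{1/2-1/\nu}=n^{o(1)}\Lambda^{(3)}$. Since $\Lambda^{(3)}$ leads, this exceeds the remainder by a power of $n$. ∎

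The last model rests on a simple effect. A group of large fitted coefficients adds symmetric noise to the residuals. For $\alpha\ne1/2$ this noise has a nonzero expectile, which is absorbed by a coefficient one level higher in a tree. Repeating the step carries the Euclidean norm of all the outlier effects to the root.

**Lemma 4.8.** If $\Lambda^{(4)}$ leads, there is a model in which $\max_{j\notin A}|s_j|\ge n^{-o(1)}\Lambda^{(4)}$ with probability tending to one.

**Proof.** Comparing exponents with $\Lambda^{(2)}$ and $\Lambda^{(3)}$ gives $2<\nu<3$ and $\nu(1-b_1)<1$.

*Step 1: the model.* Put $R=\lceil\sqrt{\log n}\rceil$ and $K=\lfloor b_1\log n/\log R\rfloor$. Index the active covariates by the nodes of the complete $R$-ary tree of depth $K$, with root $o$. The children of a node $g$ are $g1,\dots,gR$, and the parent of $v$ is $\bar v$. The tree has $M$ internal nodes and $q=MR+1$ nodes. Both $M$ and $q$ equal $n^{b_1+o(1)}$. Also $2^R=n^{o(1)}$, and $C^K=n^{o(1)}$ for each constant $C$.

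Let $G$ be uniform on the internal nodes, and let $\tau,\sigma_1,\dots,\sigma_R$ be independent signs. Put
$$\tilde x=\tau e_o+\sqrt M\Big(e_G+\sum_{k=1}^R\sigma_ke_{Gk}\Big).$$
Then $\operatorname{Var}(\tilde x'\beta)=\|\beta\|^2+M\operatorname{Var}(\beta_G)$, which lies between $\|\beta\|^2$ and $2\|\beta\|^2$.

To obtain bounded covariates, divide the nodes into $R$ classes by their child index $k$, placing the root in the first class. Each class has $M$ or $M+1$ nodes, and the restriction of $\tilde x$ to it has $\ell_1$ norm at most $3\sqrt M$. Apply a discrete cosine matrix within each class and centre the result. This defines a bounded vector $x_A$ with the same covariance eigenvalues. Together with the constant, it spans the same space as $\tilde x$.

One inactive covariate is $\tau$. Use (4.6) with $\mathcal B=\{G\text{ has depth }K-1\}$ and
$$F=\exp(K\sqrt{\log R}),\qquad T=Fn/M,\qquad N=nT^{-\nu}.$$
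Then $F=n^{o(1)}$, and $F/C^K\to\infty$ for each constant $C$. Moreover,
$$N=n^{1-\nu(1-b_1)+o(1)}\to\infty,\qquad N/M=h^{\nu-1}n^{o(1)}\to0.\tag{4.10}$$
We have $P(\mathcal B)\ge1-1/R$. The counting in Lemma 4.7 shows that there are at most $2N$ outliers, and that at least $N/2$ nodes of depth $K-1$ carry exactly one. *Mark* these nodes and their ancestors. Each depth has at most $2N$ marked nodes.

*Step 2: concentration.* Write
$$\delta_i^1=\mu+\tau_i\theta_o/\sqrt M+\theta_{G_i}+\sum_k\sigma_{ik}\theta_{G_ik}.$$
This is constant on each of the $2^{R+1}M$ equally likely cells defined by $(G,\sigma,\tau)$. Put $n_0=n/(2^{R+1}M)$ and $\omega=n_0^{-1/2}\log n$. Then $\omega^2=hn^{o(1)}$ and $h=o(\omega^2)$. Lemma 4.1(3) and (4.5) give
$$|\mu|+\|\theta\|/\sqrt M\le\omega.\tag{4.11}$$

Let $\bar\psi(t)=E\psi(\epsilon^0-t)$. Apply Bernstein's inequality to the cell sizes, and Hoeffding's inequality and (T5) within the cells. For all cells $I$ and all $t$,
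$$\Big|\frac1{n_0}\sum_{i\in I}\psi(\epsilon_i^0)\Big|\le\omega,\qquad\Big|\frac1{n_0}\sum_{i\in I}\{\psi(\epsilon_i^0-t)-\psi(\epsilon_i^0)\}-\bar\psi(t)\Big|\le\omega|t|,\tag{4.12}$$
except on an event of probability at most $Cne^{-c\log^2n}$.

For an internal node $g$, put $r_g=(\sum_k\theta_{gk}^2)^{1/2}$ and $t_g=1+\omega(|\theta_g|+r_g)$. Define
$$\Phi_g=\frac Mn\sum_{G_i=g}\psi(\epsilon_i^0-\delta_i^1),\qquad\Gamma_{gk}=\frac Mn\sum_{G_i=g}\sigma_{ik}\psi(\epsilon_i^0-\delta_i^1).$$
By (4.11) and (4.12), these differ by at most $Ct_g$ from the averages over $(\sigma,\tau)$ of $\bar\psi(\delta^1)$ and $\sigma_k\bar\psi(\delta^1)$ at $G=g$. Averaging first over $\sigma_k$ gives
$$|\Gamma_{gk}|\le C(|\theta_{gk}|+t_g).\tag{4.13}$$

For fixed $\theta$, the variable $Y=\sum_k\sigma_k\theta_{gk}$ is symmetric. By (T1),
$$|E\bar\psi(Y)|=|\kappa|\,E(|Y|-U)_+\ge|\kappa|(r_g/\sqrt3-1).$$
At $G=g$ we have $|\delta^1-Y|\le|\theta_g|+1$. Since $\kappa\ne0$ and $\omega\to0$, we can absorb the term $\omega r_g$ and obtain
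$$r_g\le C(|\Phi_g|+|\theta_g|+1).\tag{4.14}$$

*Step 3: the lowest marked nodes.* Let $v$ be marked and of depth $K-1$. Its single outlier changes one value of $\psi$ by an amount between $2c_1T$ and $2T$. The normal equations for $\theta_{vk}$ and $\theta_v$ therefore give
$$|\Gamma_{vk}|\ge2c_1F\quad(k\le R),\qquad|\Phi_v+\Gamma_v|\le2F.$$
By (4.13) and $\omega\sqrt R\le1$, the first inequality yields $F\sqrt R\le C(r_v+|\theta_v|+\sqrt R)$. By (4.13) and (4.14), the second yields $r_v\le C(F+|\theta_v|+t_{\bar v})$. Both $F$ and $R$ tend to infinity, so for large $n$,
$$F\le|\theta_v|+t_{\bar v}.\tag{4.15}$$

*Step 4: moving up the tree.* If $v$ has depth between $1$ and $K-2$, its normal equation is $\Phi_v+\Gamma_v=0$. Then (4.13) and (4.14) give
$$r_v\le C(|\theta_v|+t_{\bar v}).\tag{4.16}$$

Let $A_j$ be the Euclidean norm of $\theta$ on the marked nodes of depth $j$. The Euclidean norm of $(t_{\bar v})$ over those nodes is at most $t^*=\sqrt{2N}+2\omega\sqrt R\|\theta\|$. Taking norms in (4.15) and (4.16),
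$$F\sqrt{N/2}\le A_{K-1}+t^*,\qquad A_{j+1}\le C(A_j+t^*)\quad(1\le j\le K-2).$$
Since $A_1\le r_o$, it follows that
$$F\sqrt N\le C^K(r_o+t^*).\tag{4.17}$$

*Step 5: the root.* Let $s=n^{-1}\sum_i\tau_i\psi(\epsilon_i-\delta_i^1)$. The normal equation for $\theta_o$ is $\Phi_o=-\sqrt Ms$. So (4.14) gives $r_o\le C(\sqrt M|s|+|\theta_o|+1)$.

The average of $\tau\bar\psi(\delta^1)$ over all cells has absolute value at least $2c_1|\theta_o|/\sqrt M$. We compare this average with $s$. The outliers change $s$ by at most $CTN/n=CFN/M$. By (4.11), the second error in (4.12) averages to at most $C\omega^2$. Finally, $|n^{-1}\sum_i\tau_i\psi(\epsilon_i^0)|\le n^{-1/2}\log n$. Hence
$$|\theta_o|/\sqrt M\le C\big(|s|+FN/M+\omega^2+n^{-1/2}\log n\big).$$

Substitute these bounds into (4.17), divide by $\sqrt M$ and use (4.11):
$$F\sqrt{N/M}\le C^K\Big\{|s|+\sqrt{N/M}+FN/M+\sqrt R\,\omega^2+n^{-1/2}\log n\Big\}.$$
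By (4.10), the left side equals $h^{(\nu-1)/2}n^{o(1)}$. The term $C^K\sqrt{N/M}$ is negligible because $F/C^K\to\infty$. The last three terms are smaller than the left side by a power of $n$, because $\nu<3$ and $\Lambda^{(4)}$ leads. Thus $|s|\ge n^{-o(1)}\Lambda^{(4)}$, and (4.7) completes the proof. ∎

**Proof of Theorem 3.4.** Use the model of Lemma 4.5, 4.6, 4.7 or 4.8, according to which term leads. Let $\underline\lambda_n$ be half of the lower bound in that lemma. Then $\underline\lambda_n=n^{o(1)}\Lambda_n$, and with probability tending to one some $j\notin A$ has $|s_j|>\underline\lambda_n$.

The scores do not depend on $\beta_A^*$. For $\lambda\le\underline\lambda_n$, a small move of $\beta_j$ in the direction $-s_j$ decreases $\mathcal L$. This proves part 1.

By Lemma 4.1(3) and (4.5), $\|\hat\beta_A^*-\beta_A^*\|=O_p(\sqrt q\,n^{1/\bar\nu-1})$. Since $L\to\infty$, some active coordinate therefore has error $O_p(n^{1/\bar\nu-1})=o_p(\underline\lambda_n)$. In the setting of part 2, that coordinate satisfies $0<\hat\beta_j^*<a\underline\lambda_n$ with probability tending to one.

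For every $\lambda>\underline\lambda_n$ we then have $s_j=0$ and $P_\lambda'(\hat\beta_j^*)>0$. So the oracle estimator is not a stationary point. Together with part 1, this proves part 2. ∎
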